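\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\emb}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning Geometric Chung-Lu Models with Few Scales\\ from One Graph of Bounded Average Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph embedding, together with a rule that turns distances into edge probabilities, is a statistical model of a network. The natural measure of its quality is its distance from the model that generated the network. This distance is hard to estimate, because we see only one sparse graph and the embedding was fitted to that same graph.

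Suppose that vertices $u,v$ are joined independently with probability $x_ux_v\,g(|y_u-y_v|)$, where the points $y_u\in\R^k$, the weights $x_u\le1$ and the non-increasing kernel $g$ with $g(0)=1$ are unknown. We give a polynomial-time algorithm that, with high probability, recovers the normalized edge probabilities to $\ell_1$ error $\eps$. It succeeds once the average expected degree exceeds a constant that depends only on $k$, $\eps$ and the number of scales at which edges occur. For log-concave kernels, and for mixtures of boundedly many of them, this number is bounded uniformly over all point sets and weights. Bounded degree therefore suffices, even though the rank of the model may be linear in the number of vertices. For Gaussian and exponential kernels the required degree is polynomial in $k/\eps$. For general non-increasing kernels in fixed dimension, polylogarithmic degree suffices.

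Under these assumptions we obtain an unsupervised score that is within $\eps$ of the distance to the true model for all candidate embeddings at once.
\end{abstract}

\section{Introduction}

Placing the vertices of a network in a geometric space is a standard way to explain its edges. Latent space models~\cite{HRH} postulate that such positions exist, and embedding algorithms try to find them. Different algorithms give different answers, and labels that could decide between them are rarely available. Kami\'nski, Pra\l{}at and Th\'eberge~\cite{KPT} proposed an unsupervised way to choose. They turn an embedding into a random graph, the Geometric Chung-Lu (GCL) model, and compare the numbers of edges that it predicts within and between communities with the observed numbers. A later version~\cite{KKPT} adds a link prediction score. These scores are supported by experiments, but they carry no guarantee that the chosen embedding is close to the mechanism that produced the graph.

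\medskip

Suppose that the graph really is a GCL graph, with unknown points, weights and kernel. An oracle would score each candidate by the $\ell_1$ distance between its edge probabilities and the true ones. Can the oracle's score be computed from the graph alone? The interesting case is that of bounded average degree. A vertex with ten neighbours may then have a hundred plausible neighbours or a million, and this number may change from one part of the network to another. A candidate may also have memorized the observed edges.

We show that it can, by estimating the whole matrix of edge probabilities in polynomial time. We assume that the weights are at most one, and we assume nothing about the positions of the points. The average degree needed for error $\eps$ in dimension $k$ is $C_k(\sigma/\eps)^{O(k)}$, where $\sigma$ is the effective number of scales at which edges occur (Theorem~\ref{thm:main}). For every log-concave kernel, including the default kernel of~\cite{KPT}, we have $\sigma=O(k)$, so the required degree does not depend on the number $n$ of vertices. The same conclusion holds for degree-corrected assortative planted partitions with any number of communities of any sizes. For Gaussian and exponential kernels, a degree polynomial in $k/\eps$ is enough (Theorem~\ref{thm:poly}). For a general non-increasing kernel we only have $\sigma=O(\log n)$, and the required degree is polylogarithmic.

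\medskip

Earlier estimators of edge probabilities rely on global structure. Singular value thresholding~\cite{Chatterjee} needs a small nuclear norm. The convex fitting method of Ma and Ma~\cite{MaMa} covers many distance kernels, under bounds on the range of the logits. A linear number of edges is known to suffice for matrices of bounded rank~\cite{HKKV,JO}, and for a fixed graphon under spectral conditions~\cite{ALS}. The closest result is that of Jain and Orlitsky~\cite{JO}, who achieve $\ell_1$ error $\eps$ for rank $r$ with average degree $O(r\eps^{-2}\log^2(r/\eps))$. When edges are short compared with the extent of the point set, however, the rank needed even to approximate the model can grow linearly with $n$.

Another line of work recovers the latent metric from points that are regularly distributed. It includes small-world graphs of polylogarithmic degree~\cite{ACKS}, samples from metric measure spaces~\cite{HJM}, and threshold graphs of bounded degree on manifolds~\cite{DGM}. For arbitrary point sets the metric is not identifiable, so we estimate the probabilities. To our knowledge, no earlier result does this at bounded degree, uniformly over all point sets.

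\medskip

Section~\ref{sec:framework} describes the algorithm, and Section~\ref{sec:model} the model. The guarantees and their limits are stated in Section~\ref{sec:results}, and open problems in Section~\ref{sec:future}. The longer proofs are in Appendices~\ref{app:alg}--\ref{app:lower}.

\section{General Framework}\label{sec:framework}

Let $G$ be a graph on $V=[n]$, and let $A$ be its adjacency matrix divided by the sum of its entries. Thus $A$ is a probability distribution on ordered pairs, and its row sums $w_u$ are the normalized degrees. We want to estimate the distribution $\pi$ of which $A$ is a noisy sample.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the inner product $\langle\cdot,\cdot\rangle$ and the product $\circ$ of matrices are entrywise. We write $X(S)$ for the sum of $X$ over a set $S$. The \emph{max norm} $\gamma_2(X)$ is the least value of $\max_u|a_u|\cdot\max_v|b_v|$ over Euclidean vectors with $X_{uv}=\langle a_u,b_v\rangle$. We use the following standard facts (see~\cite{LSS,SS}).
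\begin{itemize}
\item $\gamma_2$ is a norm, it is computable by semidefinite programming, and $\|X\|_\infty\le\gamma_2(X)$.
\item $\gamma_2(X\circ Y)\le\gamma_2(X)\gamma_2(Y)$. In particular, multiplying rows or columns by numbers in $[-1,1]$ does not increase $\gamma_2$.
\item $\gamma_2\le1$ for positive semidefinite matrices with unit diagonal, and for matrices of the form $\one\{f(u)=f'(v)\}$.
\end{itemize}

\subsection{Intuition Behind the Algorithm}

In a sparse graph, $A$ is usually far from $\pi$ in $\ell_1$. As emphasized in~\cite{KPT}, it is the macroscopic statistics that can be trusted. We say that $A$ is \emph{$(\delta,\eta)$-close} to a matrix $P$ if
\begin{equation}\label{eq:close}
|\langle A-P,X\rangle|\le\delta\,\gamma_2(X)+\eta\,\|X\|_\infty\qquad\text{for every matrix }X.
\end{equation}
The first term allows for sampling noise, and the second for corrupted edges. A graph of average degree $d$ has $\delta=O(d^{-1/2})$.

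If the log-probabilities had bounded max norm, penalized likelihood would recover them from~\eqref{eq:close}. But they can range over an interval of length $\log n$ or more, and this approach would force the degree to grow with $n$. So each vertex looks at its log-probabilities through a \emph{window} of constant width, and everything outside the window is flattened. For geometric models with few scales, the flattened matrix can be approximated with bounded max norm, wherever the windows are placed.

The windows still have to be placed where the edges are. The fitted likelihood of a vertex tells it whether to move its window up or down. In each round a small fraction of the vertices get the wrong advice, and a growing number of rounds is needed. These errors do not accumulate, because a window that moves in unit steps can undo them.

\subsection{Algorithm}

The parameters are numbers $B\ge W\ge4$ and $\lambda\in(0,1]$, a number of rounds $T$, and a finite set $\cA\subset\R$ of \emph{targets}. Their values are given in the appendices. Put
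\[
\psi(t)=(e^t-e^{-W})_+ .
\]

\medskip\noindent\textbf{Step 1:} Compute the normalized degrees $w_u$ and set aside the isolated vertices. Their rows and columns in the output are zero.

\medskip\noindent\textbf{Step 2:} Given window positions $\ell=(\ell_u)$, let
\[
\rho_{uv}=w_uw_ve^{\ell_u},\qquad F_u(\theta)=\sum_v\big(A_{uv}\theta_{uv}-\rho_{uv}\psi(\theta_{uv})\big).
\]
Find a matrix $\hat\theta$ that maximizes $\sum_uF_u(\theta)-\lambda\gamma_2(\theta)$, to within $\lambda$, among matrices with entries in $[-B,W]$.\\
\emph{Note:} This is a convex program, and the ellipsoid method solves it in polynomial time. Likelihood with max norm regularization is known from matrix completion~\cite{CZ}. The moving windows, and the flat part of $\psi$ that makes improbable pairs free, are specific to our problem.

\medskip\noindent\textbf{Step 3:} Put $Q_{uv}=\rho_{uv}\psi(\hat\theta_{uv})$. If the sum of row $u$ exceeds $w_u$, scale the row down so that its sum is $w_u$.

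\medskip\noindent\textbf{Step 4:} For each $\alpha\in\cA$, start from $\ell=0$ and perform $T$ rounds. In each round, run Steps 2 and 3, then increase $\ell_u$ by one if $F_u(\hat\theta)>\alpha w_u$ and decrease it by one otherwise. Let $Q^\alpha$ be the average of the $T$ matrices $Q$.\\
\emph{Note:} Searching by a walk that corrects its own mistakes is an idea from noisy binary search~\cite{FRPU}. All rounds use the same graph.

\medskip\noindent\textbf{Step 5:} Output the entrywise maximum $\hat\pi=\max_{\alpha\in\cA}Q^\alpha$. For an embedding $\emb$, let $\pi_\emb$ be the matrix of its GCL edge probabilities, normalized to have sum one. Its score is
\[
\Delta(\emb)=\|\hat\pi-\pi_\emb\|_1 .
\]
\emph{Note:} The estimate $\hat\pi$ is computed once, without reference to any embedding.

\subsection{Illustration}

Consider a disjoint union of binomial random graphs with sizes $n_1,n_2,\dots$, each with expected degree about $d$. For $u$ in block $i$, the value $\log(\pi_{uv}/(w_uw_v))$ is typically about $\log(n/n_i)$ inside the block, and it is $-\infty$ outside. The rank is the number of blocks, and the finite values may spread over a range of order $\log n$.

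Seen through any windows, the same matrix is a constant plus a block-diagonal pattern with rescaled rows, so its max norm is $O(W)$. With target $\alpha=0$, the window of $u$ drifts to about $\log(n/n_i)$. Step 3 then spreads the degree of $u$ over its block.

\section{Geometric Chung-Lu Model}\label{sec:model}

\subsection{Definition}

Take arbitrary points $y_u\in\R^k$, weights $x_u\in(0,1]$, and a non-increasing \emph{kernel} $g:[0,\infty)\to[0,1]$ with $g(0)=1$. For all $u,v\in V$ put
\[
p_{uv}=x_ux_v\,g(|y_u-y_v|),\qquad d=\frac1n\sum_{u,v}p_{uv},\qquad\pi_{uv}=\frac{p_{uv}}{nd}.
\]
Each pair $u\ne v$ is an edge independently with probability $p_{uv}$. We call $d$ the average degree; the diagonal contributes at most one to it. The condition $x_u\le1$ says that the formula gives a probability on the diagonal too, which is the usual assumption for the Chung-Lu model. In~\cite{KPT} the weights are tuned to match a given degree sequence. Here they are arbitrary and unknown.

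\subsection{Number of Scales}

Let $D_{uv}=-\log g(|y_u-y_v|)$, and call $\lfloor D_{uv}\rfloor$ the \emph{scale} of the pair. Let $m_1\ge m_2\ge\cdots$ be the probabilities of the scales under $\pi$, in decreasing order. Define
\[
\sigma=\sum_{i\ge1}i\,m_i,\qquad s=1+\Big(\sum_{\pi_{uv}>0}\pi_{uv}D_{uv}^2\Big)^{1/2}.
\]
We call $\sigma$ the \emph{number of scales}. It is small when a few scales carry most of the edges, however far apart these scales are. No ordering of the scales has a smaller expected rank than the decreasing one, so $1\le\sigma\le s$.

From now on $C$ and $c$ denote large and small positive absolute constants, $C_k$ depends only on $k$, and $O(\cdot)$ hides absolute constants unless stated otherwise.

\begin{proposition}\label{prop:scales}
The following bounds hold for all $n$, all points and all weights.
\begin{enumerate}
\item[(a)] For every kernel, $s\le3+\log n$.
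\item[(b)] If $g$ is log-concave, then $s\le Ck$.
\item[(c)] If $g$ is a convex combination of $b$ log-concave kernels, then $\sigma\le Cb^2k$.
\item[(d)] If $g(r_0)>0$ for some $r_0>0$, and $r^\beta g(r)$ is bounded for some $\beta>k$, then $s$ is bounded in terms of $g$ and $k$.
\end{enumerate}
\end{proposition}

Part (b) covers threshold, Gaussian and exponential kernels, and the kernel $(1-r/r_{\max})_+^a$ used in~\cite{KPT}, for every exponent and length scale. Part (c) allows, for example, a constant background of long edges. Placing communities at distinct integers and taking $g(r)=a+(1-a)\one\{r\le1/2\}$ gives the degree-corrected assortative planted partition model, with $k=1$ and $b=2$.

\subsection{Macroscopic Accuracy}

The next lemma is the only use of randomness in our upper bounds. Its proof is the Grothendieck inequality argument of Gu\'edon and Vershynin~\cite{GV}.

\begin{lemma}\label{lem:sample}
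Let $d\ge1$. With probability at least $1-e^{-n/4}$, every non-empty graph obtained from $G$ by adding or deleting at most $\eta nd$ edges has a matrix $A$ that is $(14/\sqrt d,4\eta)$-close to $\pi$.
\end{lemma}

\begin{proof}
Let $M$ be the adjacency matrix of $G$, and fix $a,b\in\{\pm1\}^n$. The off-diagonal part of $a^\top(M-p)b$ is a sum of independent centred variables bounded by 2, with total variance at most $2nd$. By Bernstein's inequality it exceeds $4n\sqrt d$ with probability at most $e^{-12n/7}$. The diagonal contributes at most $n$. By a union bound, with the stated probability $a^\top(M-p)b\le5n\sqrt d$ for all $a,b$.

Grothendieck's inequality, whose constant is below $1.8$, now gives $|\langle M/(nd)-\pi,X\rangle|\le9\gamma_2(X)/\sqrt d$. The edits change $M/(nd)$ by at most $2\eta$ in $\ell_1$. Normalizing the sum to one changes it by at most a further $5/\sqrt d+2\eta$.
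\end{proof}

\section{Results}\label{sec:results}

\subsection{Recovery of the Model}

Throughout, $0<\eps<1/2$. In the two theorems, $\sigma$ and $s$ may be replaced by any upper bounds.

\begin{theorem}\label{thm:main}
Consider a GCL model in $\R^k$ as in Section~\ref{sec:model}, and suppose that
\[
d\ge C_k(\sigma/\eps)^{Ck}.
\]
With parameters depending only on $n,k,\sigma,\eps$, the algorithm returns $\hat\pi$ such that $\|\hat\pi-\pi\|_1\le\eps$ with probability at least $1-e^{-n/4}$. For fixed $k$, the running time is polynomial in $n$ and $\sigma/\eps$. The conclusion still holds if an adversary adds or deletes up to $(\eps/\sigma)^Cnd/C_k$ edges after seeing $G$.
\end{theorem}

By Proposition~\ref{prop:scales}, degree $C_k\eps^{-Ck}$ suffices for all log-concave kernels, and degree $C_k(\eps^{-1}\log n)^{Ck}$ suffices for all kernels. For many kernels the exponential dependence on the dimension can be removed.

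\begin{theorem}\label{thm:poly}
Suppose in addition that $D_{uv}=|\tilde y_u-\tilde y_v|^2$ for some points $\tilde y_u$ of a Hilbert space, and replace the degree condition by $d\ge(s/\eps)^C$. With parameters depending only on $n,s,\eps$, the algorithm runs in time polynomial in $n$ and $s/\eps$, and $\|\hat\pi-\pi\|_1\le\eps$ with probability at least $1-e^{-n/4}$. Up to $(\eps/s)^Cnd$ adversarial edits are allowed.
\end{theorem}

By Schoenberg's results~\cite{Schoenberg}, this applies to $e^{-ar^2}$, $e^{-ar}$ and $(1+r^2)^{-a}$ for all $a>0$. The first two kernels are log-concave, so for them degree $(k/\eps)^C$ suffices.

\subsection{Comparing Embeddings}

\begin{corollary}\label{cor:score}
Under the assumptions of either theorem, with probability at least $1-e^{-n/4}$,
\[
\big|\Delta(\emb)-\|\pi_\emb-\pi\|_1\big|\le\eps
\]
for all embeddings $\emb$ simultaneously, in all dimensions and with all kernels. Hence, in any family of candidates, one with the lowest score has distance from $\pi$ within $2\eps$ of the smallest in the family.
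\end{corollary}

This follows from the triangle inequality. The candidates may depend on $G$ in any way, and no edges need to be held out.

\subsection{Limits}

The number of scales must enter any argument that uses only macroscopic accuracy.

\begin{proposition}\label{prop:many}
For every integer $L\ge1$ there are two one-dimensional GCL models, each with $\sigma\le2L+1$, such that $\pi$ is $(1/L,0)$-close to $\pi'$ but $\|\pi-\pi'\|_1\ge1$.
\end{proposition}

So the accuracy $\delta$ must be $O(1/\sigma)$ before macroscopic statistics determine the model. The dimension must enter every argument, and Theorem~\ref{thm:poly} is optimal for Gaussian kernels up to the value of the exponent.

\begin{proposition}\label{prop:lower}
Fix $k\ge20$ and $1\le d_0\le ck/\eps^2$. For every estimator and all large $n$, there is a GCL model in $\R^k$ with a Gaussian kernel and $d=(1+o(1))d_0$ on which the error is at least $c\eps$ with probability at least $c$.
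\end{proposition}

\section{Future Directions}\label{sec:future}

We have not proved that bounded degree suffices for every non-increasing kernel. The remaining case is that of edges spread over unboundedly many scales, as for $g(r)=(1+r)^{-k}$ on a lattice. Proposition~\ref{prop:many} shows that a solution must use more than~\eqref{eq:close}.

Our constants are large, and we have not run experiments. It would be useful to find the best dependence on $k$ and $\eps$, and to replace the convex program by a method that scales to large networks.

Finally, the algorithm returns probabilities and not coordinates. Corollary~\ref{cor:score} evaluates any embedding that is proposed, but finding the best one in a given dimension is a separate problem.

\appendix

\section{Appendix --- The Algorithm Recovers Layered Matrices}\label{app:alg}

In Appendices~\ref{app:alg}--\ref{app:poly} we assume that $\eps$ is below an absolute constant and prove error bounds $O(\eps)$. Rescaling $\eps$ gives the theorems. The algorithm works on the non-isolated vertices, for which $w_u\ge n^{-2}$.

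Let $P$ be a non-negative matrix on these vertices, with row sums $P_u$. In this appendix we assume, for some $\Gamma\ge W$, that
\begin{equation}\label{eq:standing}
A\text{ is $(\delta,\eta)$-close to }P,\qquad\lambda=\sqrt\delta,\qquad\sqrt\delta\,\Gamma+\eta B\le\zeta\le1/2 .
\end{equation}
Applying~\eqref{eq:close} to a matrix with constant rows $\pm1$ gives
\begin{equation}\label{eq:rows}
\sum_u|P_u-w_u|\le\zeta,\qquad\text{so}\qquad\|P\|_1\le2 .
\end{equation}

\subsection{One Round}

Fix $\ell$. Let $F_u^P$ be $F_u$ with $A$ replaced by $P$, and put
\[
z_{uv}=\log\frac{P_{uv}}{w_uw_v}\in[-\infty,\infty).
\]
Call a matrix \emph{feasible} if its entries lie in $[-B,W]$. Among feasible matrices, $F_u^P$ is maximized entry by entry by
\[
\theta^*_{uv}=\max\{-W,\min\{W,z_{uv}-\ell_u\}\}.
\]
Let $\Phi_u=\Phi_u(\ell_u)=F_u^P(\theta^*)$ and $S_{uv}=\rho_{uv}\psi(\theta^*_{uv})$. The matrix $S$ is the part of $P$ seen through the windows, and $0\le S\le P$. The contribution of each entry to $\Phi_u$ is non-increasing in $\ell_u$ and lies in $[-WP_{uv},WP_{uv}]$. If $|z_{uv}-\ell_u|\le W$, then this contribution and $S_{uv}$ equal, respectively,
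\begin{equation}\label{eq:inside}
P_{uv}\big(z_{uv}-\ell_u-1+e^{\ell_u-z_{uv}-W}\big)\qquad\text{and}\qquad P_{uv}\big(1-e^{\ell_u-z_{uv}-W}\big).
\end{equation}

\begin{lemma}\label{lem:round}
Let $U$ be a set of rows, and let $\theta$ be feasible with $\gamma_2(\theta)\le\Gamma$.
\begin{enumerate}
\item[(a)] $\sum_u(F_u(\hat\theta)-\Phi_u)_+=O(\zeta)$.
\item[(b)] $\sum_{u\in U}F_u(\hat\theta)\ge\sum_{u\in U}F^P_u(\theta)-O(\zeta)$.
\item[(c)] If $\sum_{u\in U}(\Phi_u-F^P_u(\theta))=O(\zeta)$, then $\sum_{u\in U}\sum_v|Q_{uv}-S_{uv}|=O(\sqrt\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant matrix $-W$ has objective value $-W-\lambda W$, and $\sum_uF_u(\hat\theta)\le W$. Hence $\gamma_2(\hat\theta)\le4W/\lambda$. Multiplying rows by signs and using~\eqref{eq:close}, we get
\begin{equation}\label{eq:gen}
\sum_u|F_u(X)-F^P_u(X)|\le\delta\gamma_2(X)+\eta B=O(\zeta)\qquad\text{for }X\in\{\theta,\hat\theta\}.
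\end{equation}
Part (a) follows because $F_u^P(\hat\theta)\le\Phi_u$.

For (b), compare $\hat\theta$ with the matrix that equals $\theta$ on the rows of $U$ and $\hat\theta$ elsewhere. Its max norm is at most $\Gamma+\gamma_2(\hat\theta)$. Thus $\sum_UF_u(\hat\theta)\ge\sum_UF_u(\theta)-\lambda\Gamma-\lambda$, and~\eqref{eq:gen} applies.

For (c), part (b) and~\eqref{eq:gen} give $\sum_U(\Phi_u-F_u^P(\hat\theta))=O(\zeta)$. Consider one entry, drop its indices, and put
\[
f=\rho e^{-W},\qquad q=\rho\psi(\hat\theta),\qquad a=\min\{P,\rho e^W\},\qquad b=q+\min\{P,f\}.
\]
Then $b-a=q-S$. We claim that the entry contributes at least
\[
a\log(a/b)-a+b\ \ge\ (\sqrt a-\sqrt b)^2
\]
to $\Phi_u-F_u^P(\hat\theta)$, where $0\log0=0$. We may assume that $\hat\theta\ge-W$, since raising it to $-W$ does not increase the contribution and leaves $q$ unchanged.

If $P\ge f$, then $a=\rho e^{\theta^*}$ and $b=\rho e^{\hat\theta}$, and the contribution is $P\log(a/b)-a+b$. Either $P=a$, or $P>a\ge b$, so the claim holds. If $0<P<f$, then $a=P$ and $b=q+P$, and the contribution is $q-P\log(1+q/f)\ge q-P\log(1+q/P)$, as claimed. If $P=0$, the contribution is $q=b$.

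So $\sum(\sqrt a-\sqrt b)^2=O(\zeta)$ over the rows of $U$, while $\sum a\le2$. By the Cauchy--Schwarz inequality, $\sum|q-S|=\sum|a-b|=O(\sqrt\zeta)$. Finally, the scaling in Step 3 changes row $u$ by at most $\sum_v|q_{uv}-S_{uv}|+|P_u-w_u|$, and~\eqref{eq:rows} finishes the proof.
\end{proof}

\subsection{Many Rounds}

\begin{lemma}\label{lem:walk}
Consider $T$ steps of a walk on the integers that starts at $0$ and moves by $\pm1$. Fix $z_0\in\R$ and $R\ge1$. Call a step \emph{wrong} if it starts at distance at least $R$ from $z_0$ and moves away from $z_0$. The number of steps that start at distance at least $R+2$ from $z_0$ is at most $|z_0|$ plus twice the number of wrong steps.
\end{lemma}

\begin{proof}
At position $\ell$, use the potential $(|\ell-z_0|-R-1)_+$, which starts at most at $|z_0|$. A wrong step raises it by at most one, and no other step raises it. A step that is not wrong and starts at distance at least $R+2$ lowers it by one.
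\end{proof}

We call $P$ \emph{$(q,\Gamma_0)$-layered} if the following two conditions hold.
\begin{enumerate}
\item[(L1)] The support of $P$ is a disjoint union of sets $E_i$ with $\sum_i\gamma_2(\one_{E_i})\le\Gamma_0$, and for $(u,v)\in E_i$ the value $z_{uv}$ depends only on $u$ and $i$.
\item[(L2)] Each row $u$ has at most $q$ disjoint intervals of length one, such that the entries with $z_{uv}$ outside the intervals of their row have total $P$-mass at most $3\eps$.
\end{enumerate}

\begin{proposition}\label{prop:layered}
Let $P$ be $(q,\Gamma_0)$-layered, and put $\beta=\eps/q$. Take
\[
W=B=4+\log(1/\eps),\qquad T=\big\lceil(4\log n+\log(1/\beta)+2)/\eps\big\rceil,
\]
and let $\cA$ consist of the multiples of $\beta/3$ in $[-2W,2W]$. If~\eqref{eq:standing} holds with $\Gamma=W(1+2\Gamma_0)$ and $\zeta=\eps^4/(Wq)^2$, then $\|\hat\pi-P\|_1=O(\eps)$.
\end{proposition}

\begin{proof}
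For every $\ell$, condition (L1) shows that $\theta^*+W$ is a sum of the matrices $\one_{E_i}$ with rows multiplied by numbers in $[0,2W]$. So $\gamma_2(\theta^*)\le\Gamma$, and we can take $\theta=\theta^*$ in Lemma~\ref{lem:round}. Use (b) on the rows where $F_u(\hat\theta)<\Phi_u$, and (c) on all rows. In every round,
\begin{equation}\label{eq:every}
\sum_u|F_u(\hat\theta)-\Phi_u|=O(\zeta),\qquad\|Q-S\|_1=O(\sqrt\zeta).
\end{equation}
Let $S^\alpha$ be the average of $S$ over the rounds for target $\alpha$, and put $\bar S=\max_\alpha S^\alpha\le P$. Since $|\cA|=O(Wq/\eps)$, we have $\|\hat\pi-\bar S\|_1=O(|\cA|\sqrt\zeta)=O(\eps)$. It remains to show that $\bar S$ captures most of $P$.

Call an interval $I$ of row $u$ \emph{heavy} if $P_u\le2w_u$ and the entries of the row with $z_{uv}\in I$ have mass at least $\beta w_u$. By (L2) and~\eqref{eq:rows}, the entries not covered by heavy intervals have mass at most $3\eps+q\beta+2\zeta=O(\eps)$.

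Fix a heavy interval $I$ of row $u$, with centre $z_0$. Its mass is at most $w_ue^{z_0+1/2}$, so $z_0\ge\log\beta-1/2$. Since $P_{uv}\le2$ and $w_uw_v\ge n^{-4}$, we also have $z_0\le4\log n+2$. Thus $|z_0|\le\eps T$.

By~\eqref{eq:inside}, when $\ell_u$ goes from $z_0-1$ to $z_0+1$, the contribution to $\Phi_u$ of an entry covered by $I$ falls by at least $(2-e^{3/2-W})P_{uv}\ge P_{uv}$. No other contribution rises. Hence $\Phi_u(z_0-1)-\Phi_u(z_0+1)\ge\beta w_u$. As $|\Phi_u|\le2Ww_u$, some $\alpha\in\cA$ satisfies
\[
\Phi_u(z_0+1)+\beta w_u/3\ \le\ \alpha w_u\ \le\ \Phi_u(z_0-1)-\beta w_u/3 .
\]
Apply Lemma~\ref{lem:walk} with $R=1$ to the walk of $\ell_u$ for this target. By monotonicity of $\Phi_u$, a wrong step requires $|F_u(\hat\theta)-\Phi_u|\ge\beta w_u/3$. Let $f_u^\alpha$ be the fraction of rounds in which this inequality holds. In all but a fraction $\eps+2f_u^\alpha$ of the rounds we have $|\ell_u-z_0|<3$. In those rounds,~\eqref{eq:inside} gives $S_{uv}\ge(1-\eps)P_{uv}$ on the entries covered by $I$. Therefore
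\[
\bar S_{uv}\ge(1-2\eps-2f_u^\alpha)P_{uv}
\]
on these entries. By~\eqref{eq:every}, $\sum_uw_uf_u^\alpha=O(\zeta/\beta)$ for each $\alpha$. Summing over the heavy intervals gives
\[
\|P-\bar S\|_1\le O(\eps)+4\sum_{\alpha}\sum_uw_uf_u^\alpha=O(\eps+|\cA|\zeta/\beta)=O(\eps).\qedhere
\]
\end{proof}

\section{Appendix --- Geometric Models are Nearly Layered}\label{app:geom}

Write $g_{uv}=g(|y_u-y_v|)$, and rescale the weights so that $\pi_{uv}=x_ux_vg_{uv}$. Define
\[
\nu_u=\sum_vx_vg_{uv},\qquad\mu_u=\sum_v\pi_{uv}=x_u\nu_u,\qquad t_{uv}=\log(\nu_u/\nu_v).
\]
Suppose that $A$ is $(\delta,\eta_0)$-close to $\pi$, with $\delta\le\eta_0$. Then $\|w-\mu\|_1\le2\eta_0$. Obtain $\tilde\pi$ from $\pi$ by setting the rows of isolated vertices to zero and multiplying column $v$ by $w_v/\mu_v$. Each operation costs at most $\|w-\mu\|_1$ in $\ell_1$. So $\|\tilde\pi-\pi\|_1\le4\eta_0$, and on the non-isolated vertices
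\begin{equation}\label{eq:tilde}
\tilde\pi_{uv}=w_uw_v\exp(h_u+t_{uv}-D_{uv}),\qquad h_u=\log\frac{x_u}{\nu_uw_u}.
\end{equation}

\subsection{Cells}

Let $Z(r)$ be the sum of $x_ux_v$ over pairs at distance at most $r$. Since $\pi$ has sum one, $Z(r)\le1/g(r)$. The next lemma is a packing argument of the kind used by Alon and Yuster~\cite{AY}.

\begin{lemma}\label{lem:cells}
For $r\ge0$ there is a partition of $V$ into cells of diameter at most $r$ with the following property. For $L\ge1$, each cell is within distance $Lr$ of at most $(4L+5)^k$ cells, and
\[
Z(Lr)\le\sum_{\operatorname{dist}(K,K')\le Lr}x(K)x(K')\le(4L+5)^kZ(r).
\]
\end{lemma}

\begin{proof}
For $r=0$, group coincident points. Otherwise choose a maximal set of centres among the $y_u$ with pairwise distances above $r/2$, and assign each vertex to a nearest centre. Cells within distance $Lr$ have centres within distance $(L+1)r$. The balls of radius $r/4$ about the centres are disjoint, so comparing volumes gives the count. Now use $2x(K)x(K')\le x(K)^2+x(K')^2$ and $\sum_Kx(K)^2\le Z(r)$.
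\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scales}]
(a) We have $(\sum x_u)^2\le n\sum x_u^2=n\sum\pi_{uu}\le n$. Hence $\pi\{D>a\}\le ne^{-a}$, and the second moment of $D$ is at most $(2+\log n)^2$.

(b) Let $r$ be the largest distance of a pair with $D\le j$. Log-concavity gives $g(r/2)\ge e^{-j/2}$, so $Z(r)\le13^kZ(r/2)\le13^ke^{j/2}$. Therefore $\pi\{j-1<D\le j\}\le13^ke^{1-j/2}$, which gives $s=O(k)$.

(c) Write $g=\sum_ia_ig_i$, and correspondingly $\pi=\sum_i\omega_i\pi_i$, where $\pi_i$ is the normalized model with kernel $g_i$. Assign each pair an index $i$ that maximizes $a_ig_i$, and let $D'=-\log g_i$ for that index. On pairs with index $i$ we have $\pi\le b\,\omega_i\pi_i$. By (b), the $\pi$-mean of $D'$ is $O(bk)$. The scale of the pair is $\lfloor-\log(ba_i)\rfloor+m$ for an integer $0\le m\le D'+\log b+1$. Listing the scales first by $m$ and then by $i$ gives it rank at most $b(m+1)$. So $\sigma=O(b^2k)$.

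(d) Here the constants depend on $g$ and $k$. Pairs within distance $r_0$ have bounded $D$. By Lemma~\ref{lem:cells}, $Z(2^jr_0)=O(2^{jk})$. So pairs at distance in $(2^{j-1}r_0,2^jr_0]$ contribute $O(j^22^{j(k-\beta)})$ to $\sum\pi D^2$, and this is summable.
\end{proof}

\subsection{Layers}

The first lemma says that the two ends of a typical edge have comparable values of $\nu$.

\begin{lemma}\label{lem:t}
For every integer $j\ge0$ and every $H>0$, we have $\pi\{\lfloor D\rfloor=j,\ |t|\ge H\}\le2\cdot9^ke^{1-H}$.
\end{lemma}

\begin{proof}
Let $r$ be the largest distance of a pair of scale $j$, so that $g(r)>e^{-j-1}$. Take the cells of Lemma~\ref{lem:cells}, and fix $u$. The vertices $v$ with $\lfloor D_{uv}\rfloor=j$ and $t_{uv}\ge H$ lie in at most $9^k$ cells. A cell $K$ containing such a vertex $v$ satisfies
\[
x(K)\le\nu_v/g(r)\le e^{j+1-H}\nu_u .
\]
So these vertices carry mass at most $x_ue^{-j}9^ke^{j+1-H}\nu_u=9^ke^{1-H}\mu_u$ in row $u$. Sum over $u$, and use symmetry for $t\le-H$.
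\end{proof}

The kernel may be discontinuous, and many distances may lie near a discontinuity. To handle this we use the \emph{cutting lemma}~\cite{CF}, in its weighted form. For a finite weighted family of hyperplanes in $\R^m$ and $\xi\in(0,1)$, the space can be covered by at most $C_m\xi^{-m}$ possibly unbounded simplices, such that the hyperplanes meeting the interior of any one simplex have at most a $\xi$ fraction of the total weight. Cuttings are used in a similar way in regularity lemmas for semi-algebraic graphs~\cite{FPS}.

\begin{lemma}\label{lem:cut}
Let $\Lambda=\{(u,v):a\le D_{uv}<b\}$ with $b-a\le1$, and let $\xi\in(0,1)$. There is a set $E\subseteq\Lambda$ with $\pi(\Lambda\setminus E)\le\xi$ and $\gamma_2(\one_E)\le C_k\xi^{-(k+1)/2}$.
\end{lemma}

\begin{proof}
Assume that $\Lambda$ is non-empty. As $g$ is monotone, $\Lambda=\{s_1<|y_u-y_v|^2<s_2\}$ for some reals $s_1,s_2$ that are not squared distances of pairs. Let $r$ be the largest distance in $\Lambda$, so that $g_{uv}\le e\,g(r)$ on $\Lambda$. Take the cells of Lemma~\ref{lem:cells}. For a cell $K$, let $K^+$ be the union of the cells within distance $r$ of it.

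Lift each $u\in K$ to $(y_u,|y_u|^2)\in\R^{k+1}$. Associate with each $v\in K^+$ the two hyperplanes
\[
\{(y,z):z-2\langle y,y_v\rangle+|y_v|^2=s_i\},\qquad i=1,2,
\]
each with weight $x_v$. No lifted point lies on one of them. Apply the cutting lemma with $\xi'=\xi/(2e\,9^k)$, and assign each $u\in K$ to a simplex containing its lift. This divides $K$ into at most $C_k\xi^{-(k+1)}$ \emph{parts}.

Let $E$ consist of the pairs $(u,v)$ such that $(u',v)\in\Lambda$ for every $u'$ in the part of $u$. Suppose that $(u,v)\in\Lambda\setminus E$ with $u\in K$. Then $v\in K^+$, and a hyperplane of $v$ strictly separates two points of the part of $u$, so it meets the interior of the simplex. For fixed $u$, these vertices $v$ have weight at most $2\xi'x(K^+)$. By Lemma~\ref{lem:cells},
\[
\pi(\Lambda\setminus E)\le e\,g(r)\cdot2\xi'\sum_Kx(K)x(K^+)\le2e\,\xi'9^kg(r)Z(r)\le\xi .
\]

To bound the norm, use one coordinate for each part. Give row $u$ the indicator vector of its part. Give column $v$ the indicator vector of the parts whose product with $\{v\}$ lies in $E$. These parts belong to at most $9^k$ cells, so the squared length of the column vector is at most $C_k\xi^{-(k+1)}$.
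\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $a\in(0,1)$, let $\cJ(a)$ be a set of $\lceil\sigma/a\rceil$ most likely scales. By Markov's inequality they carry mass at least $1-a$. Put
\[
H(a)=1+\log\big(2\cdot9^k\lceil\sigma/a\rceil/a\big),\qquad\Omega(a)=\{\lfloor D\rfloor\in\cJ(a),\ |t|<H(a)\}.
\]
By Lemma~\ref{lem:t}, $\pi(\Omega(a))\ge1-2a$.

We use these sets at two accuracies. The accuracy $\eps$ determines how many windows are needed, and a finer accuracy $\eta_0$ determines $P$. Set
\[
q=\lceil\sigma/\eps\rceil\big(2\lceil H(\eps)\rceil+5\big),
\]
take $W$ and $\zeta$ from Proposition~\ref{prop:layered}, and put $\eta_0=c\zeta/W$ and $\tau=1/\lceil1/\eta_0\rceil$. Then $q$ and $1/\eta_0$ are at most $C_k(\sigma/\eps)^C$.

For integers $i,j$ let
\[
\Lambda_i=\{i\tau\le D<(i+1)\tau\},\qquad Y_j=\big\{(u,v):\lfloor\tau^{-1}\log\nu_u\rfloor-\lfloor\tau^{-1}\log\nu_v\rfloor=j\big\}.
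\]
We have $\gamma_2(\one_{Y_j})\le1$, and $|t-j\tau|<\tau$ on $Y_j$. Keep the $N=\lceil\sigma/\eta_0\rceil/\tau$ indices $i$ with $\lfloor i\tau\rfloor\in\cJ(\eta_0)$, and the indices $j$ with $|j|\le H(\eta_0)/\tau+1$. Let $E_i\subseteq\Lambda_i$ be given by Lemma~\ref{lem:cut} with $\xi=\eta_0/N$. The sets $E_i\cap Y_j$ are disjoint, and their union has $\pi$-mass at least $1-3\eta_0$. On the non-isolated vertices define
\[
P_{uv}=w_uw_v\exp\big(h_u+(j-i)\tau\big)\quad\text{for }(u,v)\in E_i\cap Y_j,
\]
and put $P_{uv}=0$ elsewhere. By~\eqref{eq:tilde}, $P$ is within a factor $e^{2\tau}$ of $\tilde\pi$ on these sets. Hence $\|P-\pi\|_1=O(\eta_0)$.

Condition (L1) holds with
\[
\Gamma_0=N\big(2H(\eta_0)/\tau+3\big)\,C_k(N/\eta_0)^{(k+1)/2}\le C_k(\sigma/\eps)^{Ck}.
\]
For (L2), the $P$-mass outside $\Omega(\eps)$ is at most $2\eps+O(\eta_0)\le3\eps$. On the support of $P$, the number $z_{uv}-h_u$ is within 2 of $t_{uv}-D_{uv}$. So for pairs in $\Omega(\eps)$ of a given scale $m$, it lies between $-m-H(\eps)-3$ and $-m+H(\eps)+2$. Altogether, $q$ intervals $[a,a+1)$ with integer $a$ cover these values. Shifting them by $h_u$ gives the intervals of row $u$.

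Finally, let $\Gamma=W(1+2\Gamma_0)$ and $\delta=\min\{\eta_0,(\zeta/(2\Gamma))^2\}$. By Lemma~\ref{lem:sample}, the assumptions of the theorem make $A$ $(\delta,\eta_0)$-close to $\pi$ with the stated probability. It is then $(\delta,O(\eta_0))$-close to $P$, so~\eqref{eq:standing} holds if $c$ is small enough. Proposition~\ref{prop:layered} gives $\|\hat\pi-\pi\|_1=O(\eps)$. The algorithm solves $|\cA|T\le C_k(\sigma/\eps)^C\log n$ convex programs. \qed

\section{Appendix --- Hilbertian Kernels Need Only Polynomial Degree}\label{app:poly}

We prove Theorem~\ref{thm:poly}, keeping the notation of~\eqref{eq:tilde}. Here one wide window per vertex is enough, and a power series replaces the cutting. Put
\[
K=\lceil(s/\eps)^4\rceil,\qquad\eta_0=(s/K)^2,\qquad J=\lceil\log_2(80K/\eta_0)\rceil,
\]
and run the algorithm with
\[
W=18K,\qquad B=120KJ,\qquad\cA=\{0\},\qquad T=\lceil(6K+4\log n+1)/\eps\rceil .
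\]

\subsection{Truncation}

Let $\Omega=\{D\le K,\ |t|\le5K\}$. Markov's inequality gives $\pi\{D>K\}\le\eta_0$. Fix $u$, and let $U$ be the set of $v$ with $D_{uv}\le K$ and $t_{uv}>5K$. Since $\sqrt D$ satisfies the triangle inequality, all pairs in $U$ have $D\le4K$. Thus, for any $v\in U$,
\[
x(U)\le e^{4K}\nu_v\le e^{-K}\nu_u .
\]
So $U$ carries mass at most $e^{-K}\mu_u$ in row $u$. By symmetry, $\pi(\Omega)\ge1-\eta_0-2e^{-K}\ge1-2\eta_0$.

Put $P=\tilde\pi\circ\one_\Omega$. Then $\|P-\pi\|_1$ and $\|P-\tilde\pi\|_1$ are $O(\eta_0)$. On the support of $P$ we have $z_{uv}=h_u+t_{uv}-D_{uv}$, so $|z_{uv}-h_u|\le6K$.

\subsection{The Comparison Matrix}

Define, entrywise,
\[
Y=1-e^{-D/(80K)},\qquad\chi=-80K\sum_{i=1}^JY^i/i .
\]
The matrix $e^{-D/(80K)}$ is positive semidefinite with unit diagonal~\cite{Schoenberg}. So $\gamma_2(Y)\le2$ and $\gamma_2(\chi)\le80K\,2^{J+1}=O(K^2/\eta_0)$. Also $-80KJ\le\chi\le0$.

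The full series sums to $-D$, and $Y\le1/2$ when $D\le40K$. Hence
\begin{equation}\label{eq:chi}
0\le\chi+D\le\eta_0\qquad\text{when }D\le40K .
\end{equation}
Since $\chi$ is a decreasing function of $D$, the inequality $\chi>-36K$ implies $D\le40K$.

Let $M_{uv}=1$ if $\lfloor(\log\nu_u)/(5K)\rfloor$ and $\lfloor(\log\nu_v)/(5K)\rfloor$ differ by at most one, and $M_{uv}=0$ otherwise. Then $M=1$ on $\Omega$, and $|t|<10K$ wherever $M=1$. The matrix $M$ is a sum of three equality patterns. On each of them, $t_{uv}$ is the sum of a function of $u$ and a function of $v$, both of size $O(K)$. So $\gamma_2(M)\le3$ and $\gamma_2(M\circ t)=O(K)$. Put
\[
\theta=M\circ(t+\chi)-26K(1-M).
\]
For row shifts $|a_u|\le8K$, the matrix $(\theta_{uv}+a_u)$ is feasible and has max norm at most $\Gamma=CK^2/\eta_0$. If moreover $a_u\le h_u-\ell_u$, then
\begin{equation}\label{eq:cost}
\rho_{uv}\psi(\theta_{uv}+a_u)\le2\tilde\pi_{uv}.
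\end{equation}
Indeed, the left side vanishes unless $\theta_{uv}+a_u>-18K$. That forces $M_{uv}=1$ and $\chi_{uv}>-36K$, and then~\eqref{eq:tilde} and~\eqref{eq:chi} bound it by $e^{\eta_0}\tilde\pi_{uv}$.

Take $\delta=\min\{\eta_0,(\eps^2/\Gamma)^2\}$ and $\lambda=\sqrt\delta$. Both $1/\delta$ and $1/\eta_0$ are polynomial in $s/\eps$, so Lemma~\ref{lem:sample} gives the required closeness. Since $\eta_0B=O(s^2K^{-1}\log K)=O(\eps^2)$, condition~\eqref{eq:standing} holds with $\zeta=O(\eps^2)$ and $\zeta\ge\eta_0$.

\subsection{Convergence}

Fix a round. We consider three sets of rows.

\emph{Windows that are too low.} Let $U$ consist of the rows with $\ell_u\le h_u-7K$ and $F_u(\hat\theta)\le0$. On $\Omega$ we have $\theta+7K\ge K$. By~\eqref{eq:cost},
\[
\sum_UF_u^P(\theta+7K)\ge(K-2)\sum_UP_u-O(\eta_0).
\]
Lemma~\ref{lem:round}(b) and~\eqref{eq:rows} now give $w(U)=O(\zeta)$.

\emph{Windows that are too high.} Let $U$ consist of the rows with $\ell_u\ge h_u+7K$ and $F_u(\hat\theta)>0$. In these rows $\theta^*\le-K$, so $\Phi_u\le-KP_u$. Lemma~\ref{lem:round}(a) and~\eqref{eq:rows} give $w(U)=O(\zeta)$.

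\emph{Windows that are well placed.} Let $U$ consist of the rows with $|\ell_u-h_u|\le8K$, and use the shifts $a_u=h_u-\ell_u$. On $\Omega$ we have $|z_{uv}-\ell_u|\le14K<W$, and by~\eqref{eq:chi} the entry $\theta_{uv}+a_u$ exceeds $\theta^*_{uv}$ by some $b\in[0,\eta_0]$. It therefore falls short of its optimal contribution by $P_{uv}(e^b-1-b)\le\eta_0P_{uv}$. Outside $\Omega$ the optimal contribution is zero, and by~\eqref{eq:cost} the shortfall is at most $2\tilde\pi_{uv}$. The total shortfall is $O(\eta_0)$. By Lemma~\ref{lem:round}(c) and~\eqref{eq:inside},
\[
\sum_{u\in U}\sum_v|Q_{uv}-P_{uv}|=O(\sqrt\zeta+e^{-4K})=O(\eps).
\]
Any other row has error at most $w_u+P_u$, because of the scaling in Step 3.

It remains to count the well-placed windows. Rows with $P_u<w_u/2$ have total weight at most $2\zeta$. For every other row, $w_u/2\le w_ue^{h_u+6K}$ and $n^{-4}e^{h_u-6K}\le2$, so $|h_u|\le\eps T$. Apply Lemma~\ref{lem:walk} with $z_0=h_u$ and $R=7K$. The first two cases show that, in each round, the rows making wrong steps have weight $O(\zeta)$. Averaged over the rounds, the rows whose windows are not well placed thus have weight at most $\eps+O(\zeta)$. As $\hat\pi$ is the average of the matrices $Q$, we conclude that $\|\hat\pi-\pi\|_1=O(\eps)$. \qed

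\section{Appendix --- Scales and Dimension Cannot Be Ignored}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Fix an integer $M\ge4$. Let $V=\{0,\dots,M-1\}^{2L}$ and $y_u=\sum_iu_i(3M)^i$. The \emph{level} of a pair is the largest index at which its vertices differ, or zero if they are equal. A pair of level $j\ge1$ has distance between $\frac23(3M)^j$ and $M(3M)^j$. These ranges are disjoint, so a non-increasing function of the level is a non-increasing function of the distance.

Let $\Pi_j$ be the orthogonal projection that averages over the first $j$ coordinates, and put
\[
\pi=\frac1{Ln}\sum_{i=1}^L\Pi_{2i-1},\qquad\pi'=\frac1{Ln}\sum_{i=1}^L\Pi_{2i}.
\]
Both are GCL models with equal weights and at most $2L+1$ scales. The matrix $Ln(\pi-\pi')$ is an orthogonal projection, and the nuclear norm of $X$ is at most $n\gamma_2(X)$. Hence $|\langle\pi-\pi',X\rangle|\le\gamma_2(X)/L$. But pairs of odd level have mass at least $1-1/M$ under $\pi$ and at most $1/M$ under $\pi'$.
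\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose the $y_u$ independently and uniformly from $\{\pm1\}^k$. Put $\vartheta=\eps/\sqrt k$ and
\[
p_{uv}=\frac{d_0}n\prod_{i=1}^k(1+\vartheta y_{ui}y_{vi}).
\]
For large $n$ this is a GCL model with equal weights and a Gaussian kernel. With probability $1-o(1)$, every point of the cube is used $(1+o(1))2^{-k}n$ times, and then $d=(1+o(1))d_0$.

Fix $u$ and reveal all the other points. Only the edges at $u$ carry information about $y_u$. Comparing them with independent edges of probability $d_0/n$, and bounding relative entropy by $\chi^2$, shows that the mutual information is at most
\[
(1+o(1))\,d_0\big((1+\vartheta^2)^k-1\big)\le2d_0\eps^2\le2ck .
\]
A Hamming ball of radius $k/4$ contains at most an $e^{-k/8}$ fraction of the cube. By Fano's inequality, any guess for $y_u$ is therefore wrong in at least $k/4$ coordinates with probability at least $1/2$, provided that $c\le1/100$.

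Two values of $y_u$ that differ in $m\ge k/4$ coordinates give rows of $\pi$ at $\ell_1$ distance at least $c_1\eps/n$, for an absolute $c_1>0$. Indeed, on those coordinates the two rows induce, up to $o(1)$, binomial distributions with $m$ trials and parameters $(1\pm\vartheta)/2$, and $\eps/2\le\vartheta\sqrt m\le1$. Guess $y_u$ by choosing the row nearest to the estimated one. It follows that the estimated row has error at least $c_1\eps/(2n)$ with probability at least $1/2-o(1)$.

Hence, with probability at least $1/3-o(1)$, a quarter of the rows have such an error. By averaging, the conclusion holds for some fixed choice of points with $d=(1+o(1))d_0$.
\end{proof}

\end{document}
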